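# Wavelet Deconvolution of Compactly Supported Densities Under an Arbitrary Known Error Distribution

Claude

*Autonomous unpublished manuscript*

***Abstract*—A density supported in $[-S,S]$ and lying in a ball of the Besov space $B_{\sigma pq}$, with $1\le p<\infty$ and $\sigma>1/p$, is to be estimated under integrated square loss from data with additive errors of known law. Fan and Koo obtained the rate $n^{-2\sigma/(2\sigma+2s+1)}$, up to a logarithmic factor, when $\sigma p>(2-p)(s+1/2)$ and the modulus of the error characteristic function is at least $c(1+|t|)^{-s}$. In the same parameter range, we characterize the error laws for which this rate holds with no logarithmic factor. The error need not have a density or any moment, and its characteristic function may vanish on intervals. The criterion is that the characteristic function of the signal has unbiased estimators whose second moments integrate to $O(T^{2s+1})$ over $[-T,T]$. It is sufficient when it holds for signals on some interval longer than $[-S,S]$, and necessary on every shorter interval. A second condition gives adaptation without loss. For $p\ge2$ it determines the logarithmic price of adaptation, in the same sense. As one consequence, the error-free rate is attainable if and only if the error law has an atom.**

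***Index Terms*—Adaptive estimation, Besov spaces, deconvolution, Fisher information, median of means, minimax rates, thresholding, unbiased estimation.**

## I. Introduction

How accurately a distribution can be recovered from noisy measurements depends on the law of the noise. In the basic model we observe independent copies $Y_1,\ldots,Y_n$ of
$$Y=X+\varepsilon .$$
Here $X$ has an unknown density $f$, and $\varepsilon$ is independent of $X$, with known law $\mu$ and characteristic function $\Phi_\varepsilon$. Polynomial rates for estimating $f$ are usually derived from the assumption
$$|\Phi_\varepsilon(t)|\ge c(1+|t|)^{-s}\qquad\text{for all }t. \tag{1}$$

Optimal rates for regular errors go back to [4] and [9], and wavelet methods are developed in [8], [10], [20], and [26]. Put
$$\alpha=\frac{\sigma}{2\sigma+2s+1},\qquad \delta=\sigma p-(2-p)\left(s+\tfrac12\right).$$
The main theorem of Fan and Koo [10, Theorem 7] concerns densities supported in $[-S,S]$ that lie in a ball of $B_{\sigma pq}$, with $1\le p\le2$, $\sigma>1/p$, and $\delta>0$. Under (1) with $s\ge2$, it bounds the mean integrated square error of a thresholding estimator by $Cn^{-2\alpha}(\log n)^{2\alpha(1-\delta/\sigma p)}$. Their adaptive bound is $C(\log n/n)^{2\alpha}$. Lepski and Willer [18] treat anisotropic classes and other losses, again under (1) and with a logarithmic loss in this zone. Adaptation without loss is known for Sobolev classes and regular errors [5], and for Besov classes in white noise models that admit a wavelet–vaguelette decomposition [15].

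Condition (1) already fails for uniform errors. Characteristic functions with periodic zeros are studied in [6] and [11]–[13]. The closest work to ours is that of Belomestny and Goldenshluger [2], who ask when zeros leave the standard rate unchanged. They assume that the error has an exponential moment and that the zeros lie in finitely many arithmetic progressions. Unlike us, they allow $f$ to have unbounded support. For compactly supported $f$, Meister [22] obtains logarithmic rates using $\Phi_\varepsilon$ only near the origin. These results give sufficient conditions on the error, and they leave open which error laws permit the rate $n^{-2\alpha}$.

This paper answers that question for the classes of [10, Theorem 7]. For $a>0$, define
$$v_a(t)=\inf\left\{\int_{-a}^a \boldsymbol E|h(x+\varepsilon)|^2dx:\ \boldsymbol Eh(x+\varepsilon)=e^{itx}\text{ for a.e. }|x|\le a\right\}, \tag{2}$$
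with $\inf\emptyset=\infty$. This is the least cost of estimating $\boldsymbol Ee^{itX}$ without bias when $|X|\le a$. Our main result, Theorem 3, concerns the condition
$$\int_{-T}^Tv_a(t)\,dt=O(T^{2s+1}).$$
If it holds for some $a>S$ and $\delta>0$, a thresholding wavelet estimator attains $n^{-2\alpha}$. If any estimator attains $n^{-2\alpha}$ on a nondegenerate ball with $p<\infty$, it holds for every $a<S$. Nothing else is assumed about $\mu$.

The necessity is the less expected half, since an estimator with a good rate may be both biased and nonlinear. We first show that it forces the equation in (2) to have good approximate solutions. Otherwise the residuals, localized in frequency, would span a hypercube of densities that cannot be told apart. A Neumann series then turns the approximate solutions into exact ones on a shorter interval. For the sufficiency, we superpose exact solutions to estimate wavelet coefficients. The resulting statistics may have only two moments, so we threshold medians of means.

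The criterion can be checked in concrete cases. It is enough that the inequality in (1) hold on a fixed positive fraction of every interval of some fixed length. Then one estimator attains $n^{-2\alpha}$ adaptively throughout the zone $\delta>0$. The error-free rate is attainable exactly when $\mu$ has an atom. This rate was previously obtained for partially contaminated data with $|\Phi_\varepsilon|$ bounded away from zero [14], [18], and for finite lattice errors [2]. We also exhibit an error law for which adaptation must lose a logarithm, and another for which polynomial rates hold when $S<1/2$ but not when $S>1/2$.

There are three limitations. The upper and lower bounds refer to slightly different intervals. For $\delta\le0$ we give upper bounds but do not identify the minimax rate. When no polynomial rate is possible, our two bounds have the same form only for $p\ge2$.

Section II collects definitions and conditions. Section III bounds the minimax risk for an arbitrary error law. Section IV contains the main theorem, Section V treats adaptation, and Section VI applies the results to particular errors.

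## II. Preliminaries

### A. Notation

Write $e_t(x)=e^{itx}$, $\langle u,v\rangle=\int u\bar v$, and $\hat u(t)=\langle u,e_t\rangle$. Elements of $L^2_a=L^2[-a,a]$ are extended by zero. The letters $c$ and $C$ stand for positive constants whose values may change. For densities we put $\chi^2(g_1,g_2)=\int(g_1-g_2)^2/g_1$, with $0/0=0$.

Given $a<a'$, a *mollifier for* $(a,a')$ is a fixed $\mathcal C^\infty$ probability density $\rho$ supported in $[a-a',a'-a]$. We write $\rho_t=\rho e_t$, so that
$$\widehat{\rho_t}(\xi)=\hat\rho(\xi-t),\qquad \rho_t*e_t=e_t .$$

### B. Wavelets and Besov Classes

Let $\phi$ and $\psi$ be a real, compactly supported orthonormal scaling function and wavelet of class $\mathcal C^r$, with $r$ an integer. Put $\psi_{j,k}=2^{j/2}\psi(2^j\cdot-k)$ for $j\ge0$ and $\psi_{-1,k}=\phi(\cdot-k)$. Let $\beta_j=(\beta_{j,k})_k$ be the coefficients of $f$ at level $j$. With $\sigma'=\sigma+1/2-1/p$, define
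$$\|f\|_{\sigma pq}=\|\beta_{-1}\|_p+\left\|\left(2^{j\sigma'}\|\beta_j\|_p\right)_{j\ge0}\right\|_q .$$
Throughout the paper,
$$1\le p<\infty,\qquad 1\le q\le\infty,\qquad 1/p<\sigma<r,\qquad \bar\sigma=\min(\sigma,\sigma').$$
Different wavelets give equivalent norms, so $r$ may be taken as large as needed.

We use the following standard inequalities [23]. Let $f$ be supported in a fixed interval and let $T\ge1$. If $\|f\|_{\sigma pq}<\infty$, then $f$ is continuous and
$$\|f\|_\infty+2^{j\bar\sigma}\|\beta_j\|_2+T^{\bar\sigma}\Big(\int_{|t|>T}|\hat f|^2\Big)^{1/2}\le C\|f\|_{\sigma pq}. \tag{3}$$
If $f\in\mathcal C^r$, then
$$\|f\|_{\sigma pq}\le CT^\sigma\left(\|f\|_p+T^{-r}\|f^{(r)}\|_p\right). \tag{4}$$
Inequality (3) expresses the embeddings into $L^\infty$ and $B_{\bar\sigma2\infty}$. Inequality (4) follows by summing $2^{j(1/2-1/p)}\|\beta_j\|_p\le C\min(\|f\|_p,2^{-jr}\|f^{(r)}\|_p)$.

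As in [10], $D=D_{\sigma pq}(M,S)$ is the set of densities supported in $[-S,S]$ with $\|f\|_{\sigma pq}\le M$. Its minimax risk is
$$R_n=\inf_{f^\star}\sup_{f\in D}\boldsymbol E_f\|f^\star-f\|_2^2 .$$

### C. Error Distributions

Let $\mu$ be any probability measure on the line. Put $w_a(y)=\boldsymbol P(|y-\varepsilon|\le a)$ and $\mathcal H_a=L^2(w_a(y)\,dy)$. Then
$$\|h\|_{\mathcal H_a}^2=\boldsymbol E\int_{-a}^a|h(x+\varepsilon)|^2dx,$$
so $(\mathcal Kh)(x)=\boldsymbol Eh(x+\varepsilon)$ defines a contraction from $\mathcal H_a$ to $L^2_a$. For $f\in D$ and $h\in\mathcal H_S$,
$$\boldsymbol E_fh(Y)=\int f\,\mathcal Kh,\qquad \boldsymbol E_f|h(Y)|^2\le\|f\|_\infty\|h\|^2_{\mathcal H_S}. \tag{5}$$

The adjoint is $\mathcal K^*u=(u*\mu)/w_a$. It is injective, because $\hat u$ is entire and $\Phi_\varepsilon$ does not vanish near the origin. The Fisher information in the direction $u\in L_a^2$ is measured by
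$$\mathcal I_a(u)=\|\mathcal K^*u\|^2_{\mathcal H_a}=\int\frac{|u*\mu|^2}{w_a}.$$
The equation $\mathcal Kh=e_t$ says that $\langle\mathcal K^*u,h\rangle_{\mathcal H_a}=\hat u(t)$ for all $u$. By the Riesz representation theorem,
$$v_a(t)=\sup_{0\ne u\in L_a^2}\frac{|\hat u(t)|^2}{\mathcal I_a(u)}. \tag{6}$$
This duality is familiar from the theory of information bounds [27], [29]. The function $v_a(t)$ is lower semicontinuous in $t$ and nondecreasing in $a$. Since $\mathcal K$ is a contraction, and $h=e_t/\Phi_\varepsilon(t)$ is admissible in (2) when $\Phi_\varepsilon(t)\neq0$,
$$2a\le v_a(t)\le 2a|\Phi_\varepsilon(t)|^{-2}. \tag{7}$$

Because $v_a$ may be infinite, we also need its Tikhonov regularization. For $m\ge0$, let $G_m=(1+m\mathcal K\mathcal K^*)^{-1}$ on $L^2_a$, and put
$$z_{t,m}=G_me_t,\qquad h_{t,m}=m\mathcal K^*z_{t,m},\qquad b_a(t,m)=\langle G_me_t,e_t\rangle .$$
Directly from the definitions,
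$$\mathcal Kh_{t,m}=e_t-z_{t,m},\qquad \|z_{t,m}\|_2^2+m\mathcal I_a(z_{t,m})=b_a(t,m),\qquad \|h_{t,m}\|^2_{\mathcal H_a}\le mb_a(t,m). \tag{8}$$
The Cauchy–Schwarz inequality for the form $\langle G_m\cdot,\cdot\rangle$ gives
$$\widehat{z_{t,m}}(t)=b_a(t,m),\qquad |\widehat{z_{t,m}}(\xi)|^2\le b_a(t,m)\,b_a(\xi,m). \tag{9}$$

We have $2a/(1+m)\le b_a(t,m)\le2a$. Taking $u=z_{t,m}$ in (6) shows that $mb_a(t,m)\le v_a(t)$. As $m\to\infty$, the function $b_a(t,m)$ decreases to zero, because $\mathcal K^*$ is injective. By Dini's theorem, the convergence is locally uniform in $t$. Finally, $b_a(\cdot,m)$ is Lipschitz with constant $4a^2$. Hence for every $\gamma>0$ there is $\gamma'=\gamma'(a,\gamma)>0$ such that
$$b_a(t,m)>\gamma\quad\Longrightarrow\quad\int_{t-1}^{t+1}b_a(\xi,m)\,d\xi\ge\gamma'. \tag{10}$$

### D. Technical Conditions

Each result will name the conditions it uses. In all of them $s\ge0$ and $\kappa\ge0$. The first two concern the wavelet and the class.

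(A1) $r\ge s+2$.

(A2) $D$ contains a density with $\|f\|_{\sigma pq}<M$.

The next three concern the error. Conditions (V1) and (V2) are said to hold *at* $a$.

(V1) $\int_{-T}^Tv_a(t)\,dt\le CT^{2s+1}$ for all $T\ge1$.

(V2) $v_a(t)\le C(2+|t|)^{2s+1}\{\log(2+|t|)\}^{-\kappa}$ for all $t$.

(V3) For some $c>0$, the set $E=\{t:|\Phi_\varepsilon(t)|\ge c(1+|t|)^{-s}\}$ is *thick*, that is, $\inf_x|E\cap[x,x+\ell]|>0$ for some $\ell>0$.

By (7), assumption (1) implies all three, for every $a$ and $\kappa$.

Condition (A2) only excludes degenerate classes, and it holds when $M$ is large. Call $f_0\in D$ an *interior density* if $\|f_0\|_{\sigma pq}<M$ and $f_0>0$ on $(-S,S)$. Under (A2), one is obtained by mixing in a small multiple of a smooth bump.

Fix an interior density $f_0$ and $a<S$. By (3), there is $c_0>0$ with the following property. If $u$ is real, supported in $[-a,a]$, and satisfies $\int u=0$ and $\|u\|_{\sigma pq}\le c_0$, then $f_0+u\in D$ and $f_0+u\ge c_0$ on $[-a,a]$. We call such a $u$ *admissible*. Since $(f_0+u)*\mu\ge c_0w_a$, any two admissible functions satisfy
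$$\chi^2\big((f_0+u)*\mu,\,(f_0+\tilde u)*\mu\big)\le\mathcal I_a(u-\tilde u)/c_0 . \tag{11}$$

## III. Linear Estimators and Minimax Bounds

In this section we bound $R_n$ from both sides with no condition on the error. We then show that the regularization can be removed whenever a polynomial rate is possible.

### A. General Case

Define
$$V_a(T)=\min\Big\{m\ge0:\int_{-T}^Tb_a(t,m)\,dt\le\pi\Big\}$$
and
$$\Delta_n(\sigma,a)=\min\Big[1,\ \inf_{T\ge1}\Big\{T^{-2\sigma}+\frac{V_a(T)}n\Big\}\Big].$$
The function $V_a$ is finite and nondecreasing, and it does not involve $\sigma$, $p$, or $q$. Since $mb_a\le v_a$, it is at most $\pi^{-1}\int_{-T}^Tv_a$.

*Theorem 1:* Suppose that (A2) holds and $0<a<S$. There are constants $c$ and $C$, depending neither on $n$ nor on $\mu$, such that
$$c\,\Delta_n(\sigma,a)\le R_n\le C\,\Delta_n(\bar\sigma,S).$$
The upper bound is attained by a linear estimator.

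For $p\ge2$ we have $\bar\sigma=\sigma$, and the two bounds differ only in the length of the interval.

### B. Polynomial Case

*Theorem 2:* Suppose that (A2) holds and $R_n=O(n^{-\eta})$ for some $\eta>0$. For each $0<a<S$, there are constants $c$ and $C$ such that, for all $n$,
$$\int_{-T}^Tv_a(t)\,dt\le CnR_n\qquad\text{whenever }1\le T\le cR_n^{-1/(2\sigma)}. \tag{12}$$
Consequently, for all large $n$,
$$c\inf_{T\ge1}\Big\{T^{-2\sigma}+\frac1n\int_{-T}^Tv_a\Big\}\le R_n\le C\inf_{T\ge1}\Big\{T^{-2\bar\sigma}+\frac1n\int_{-T}^Tv_S\Big\}.$$

This is the classical balance of bias and variance, with $v$ in the place of $|\Phi_\varepsilon|^{-2}$.

### C. Proof of Theorem 1

We begin by turning the residuals $z_{t,m}$ into perturbations of a density.

*Lemma 1:* Let $a<a'$ and $\tau>0$. For $|t|\ge\tau$ and $m>0$, there is a real $u_t\in\mathcal C^\infty$, supported in $[-a',a']$, such that
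$$\int u_t=0,\qquad |\widehat{u_t}(t)|^2\ge b_a(t,m)/4,\qquad \mathcal I_{a'}(u_t)\le C/m,$$
and, for $0\le l\le r$,
$$\|u_t^{(l)}\|_\infty^2\le C(1+|t|)^{2l}\int\frac{b_a(\xi,m)}{(1+|\xi-t|)^{3}}\,d\xi . \tag{13}$$
The constant depends only on $a$, $a'$, $\tau$, and $r$.

*Proof:* Let $\rho$ be a mollifier for $(a,a')$ and put $\tilde\rho_t=\rho_t'/(it)$. Then $\|\tilde\rho_t\|_1\le C$, and the Fourier transform of $\tilde\rho_t$ is $(\xi/t)\hat\rho(\xi-t)$. Set
$$u=b_a(t,m)^{-1/2}\,\tilde\rho_t*z_{t,m}.$$
By (9), we have $\hat u(0)=0$, $\hat u(t)=b_a(t,m)^{1/2}$, and
$$|\xi|^l|\hat u(\xi)|\le C(1+|t|)^l(1+|\xi-t|)^{-3}b_a(\xi,m)^{1/2}.$$
Fourier inversion and the Cauchy–Schwarz inequality give (13) for $u$.

For $|y|\le a'-a$ we have $w_{a'}\ge w_a(\cdot-y)$. Hence, by (8),
$$\mathcal I_{a'}\big(z_{t,m}(\cdot-y)\big)\le\mathcal I_a(z_{t,m})\le b_a(t,m)/m .$$
Minkowski's inequality yields $\mathcal I_{a'}(u)\le\|\tilde\rho_t\|_1^2/m$.

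The real and imaginary parts of $u$ have integral zero and inherit the upper bounds. One of them has a Fourier transform of modulus at least $b_a(t,m)^{1/2}/2$ at $t$. Take it as $u_t$. □

*Lemma 2:* Suppose that (A2) holds, $a<S$, and $\gamma>0$. There is $c_\gamma>0$, independent of $\mu$, such that for all $T\ge1$, $m>0$, and $n\ge1$,
$$\int_{-T}^Tb_a(t,m)\,dt\ge\gamma\quad\Longrightarrow\quad R_n\ge c_\gamma\min(T^{-2\sigma},m/n).$$

*Proof:* We use a variant of Assouad's method [28]. Write $b=b_a(\cdot,m)$. Choose $T_0\le T$ with $\int_{-T_0}^{T_0}b=\gamma$, and put $\tau=\gamma/(8a)$. Since $b\le2a$, the set $\{\tau\le|t|\le T_0\}$ carries at least half of this integral. Averaging over translates of $(\pi/S)\boldsymbol Z$, we find a translate whose points $t_k$ in that set satisfy
$$\sum_kb(t_k)\ge S\gamma/(2\pi). \tag{14}$$

Apply Lemma 1 with $a'=(a+S)/2$. The points $t_k$ are separated, so
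$$\sum_k(1+|\xi-t_k|)^{-3}\le C\{1+(|\xi|-T_0)_+\}^{-2}.$$
By (13), it follows that $\sum_k\|u_{t_k}^{(l)}\|_\infty^2\le C(\gamma+4a)T^{2l}$. Let $\omega_k$ be independent uniform signs and $U_\omega=\sum_k\omega_ku_{t_k}$. Since $p<\infty$, Khintchine's inequality gives $\boldsymbol E\|U_\omega^{(l)}\|_p\le CT^l$. By (4),
$$\boldsymbol E\|U_\omega\|_{\sigma pq}\le CT^\sigma .$$

Fix an interior density $f_0$ and put
$$f_\omega=f_0+\lambda U_\omega,\qquad \lambda^2=c_1\min(T^{-2\sigma},m/n).$$
Call $\omega$ good if $\lambda U_\omega$ is admissible for the interval $[-a',a']$. For small $c_1$, Markov's inequality shows that $\omega$ is good with probability at least $3/4$. Let $\omega^k$ be $\omega$ with its $k$th sign reversed. For each $k$, both $\omega$ and $\omega^k$ are good with probability at least $1/2$.

For such a pair, (11) bounds the $\chi^2$-distance for one observation by $C\lambda^2/m$. This is at most $1/(2n)$ when $c_1$ is small, and the two laws of the sample are then within total variation $1/2$. Hence every statistic $Z$ satisfies
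$$\boldsymbol E_{f_\omega}|Z-\widehat{f_\omega}(t_k)|^2+\boldsymbol E_{f_{\omega^k}}|Z-\widehat{f_{\omega^k}}(t_k)|^2\ge\tfrac14|2\lambda\widehat{u_{t_k}}(t_k)|^2\ge\tfrac14\lambda^2b(t_k). \tag{15}$$

Given an estimator $f^\star$, put $Z_k=\int_{-S}^Sf^\star e_{-t_k}$. The functions $e_{t_k}$ are orthogonal on $[-S,S]$, so
$$\|f^\star-f_\omega\|_2^2\ge\frac1{2S}\sum_k|Z_k-\widehat{f_\omega}(t_k)|^2 .$$
Take expectations and integrate over the good $\omega$. In the $k$th term, keep only those $\omega$ for which $\omega^k$ is also good. By (14) and (15), the maximal risk is at least
$$\frac{\lambda^2}{32S}\sum_kb(t_k)\ge\frac{\lambda^2\gamma}{64\pi}.\qquad\square$$

We now prove the lower bound of Theorem 1. Let $j\ge0$ be the least integer with $V_a(2^j)\ge n2^{-2j\sigma}$. It exists because $V_a$ is nondecreasing and eventually positive. Lemma 2 with $\gamma=\pi$, $T=2^j$, and $m=V_a(2^j)/2$ gives $R_n\ge c2^{-2j\sigma}$. By the minimality of $j$, we have $\Delta_n(\sigma,a)\le2\cdot2^{-2(j-1)\sigma}$, and this also holds for $j=0$.

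For the upper bound, the zero estimator has bounded risk. Now fix $T\ge1$, work with $a=S$, and put $m=V_S(T)$. Let $P$ be the projection of $L^2(\boldsymbol R)$ onto the frequencies $[-T,T]$. Extend $G=G_m$ by zero on the orthogonal complement of $L^2_S$. If $u=Pu$, then
$$\|G^{1/2}u\|_2\le\frac1{2\pi}\int_{-T}^T|\hat u(t)|\,b_S(t,m)^{1/2}dt\le\frac{\|u\|_2}{\sqrt2}.$$
Thus $\|PGP\|\le1/2$. Define
$$Z=\frac1{2\pi n}\sum_{i=1}^n\int_{-T}^T\overline{h_{t,m}(Y_i)}\,e_t\,dt,\qquad f_L^\star=(1-PGP)^{-1}Z .$$
By (5) and (8),
$$\boldsymbol E_fZ=P(1-G)f,\qquad \boldsymbol E_f\|Z-\boldsymbol E_fZ\|_2^2\le\|f\|_\infty\frac m{2n}.$$
Therefore $\boldsymbol E_ff_L^\star=Pf-(1-PGP)^{-1}PG(1-P)f$, and
$$\boldsymbol E_f\|f_L^\star-f\|_2^2\le5\|(1-P)f\|_2^2+2\|f\|_\infty m/n .$$
Apply (3), take the real part of $f_L^\star$, and optimize over $T$. □

### D. Proof of Theorem 2

The next lemma says that solutions for different frequencies become almost orthogonal once they are localized.

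*Lemma 3:* Let $\rho$ be a mollifier for $(a,a')$. Let $t\mapsto h_t\in\mathcal H_{a'}$ be measurable, and put $z_t=e_t-\mathcal Kh_t\in L^2_{a'}$. If $\int|\hat\varphi(t)|(1+\|h_t\|_{\mathcal H_{a'}})\,dt<\infty$, then
$$L\varphi=\frac1{2\pi}\int\hat\varphi(t)\,\rho_t*h_t\,dt$$
belongs to $\mathcal H_a$ and satisfies
$$\mathcal KL\varphi=\varphi-\frac1{2\pi}\int\hat\varphi(t)\,\rho_t*z_t\,dt\qquad\text{on }[-a,a], \tag{16}$$
$$\|L\varphi\|^2_{\mathcal H_a}\le\|\hat\rho\|_2^2\int|\hat\varphi(t)|^2\|h_t\|^2_{\mathcal H_{a'}}dt . \tag{17}$$

*Proof:* Translation by at most $a'-a$ is a contraction from $\mathcal H_{a'}$ to $\mathcal H_a$, and it commutes with $\mathcal K$. The same is then true of convolution with $\rho_t$. So the integral converges in $\mathcal H_a$, and (16) follows from $\rho_t*e_t=e_t$ and Fourier inversion.

For (17), fix the value of $\varepsilon$ and let $g_t$ be the restriction of $h_t(\cdot+\varepsilon)$ to $[-a',a']$. Almost surely, $(L\varphi)(\cdot+\varepsilon)$ agrees on $[-a,a]$ with the function whose Fourier transform is
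$$\xi\mapsto\frac1{2\pi}\int\hat\varphi(t)\,\hat\rho(\xi-t)\,\widehat{g_t}(\xi)\,dt .$$
By the Cauchy–Schwarz inequality, the squared modulus of this expression is at most $\|\hat\rho\|_2^2\int|\hat\varphi(t)|^2|\widehat{g_t}(\xi)|^2dt$. Integrate in $\xi$, use Plancherel's identity, and take the expectation over $\varepsilon$. □

We can now remove a uniformly small bias, at the cost of shortening the interval.

*Lemma 4:* Let $a<a'$ and $N\ge2$. There are positive constants $\gamma$ and $C$, depending only on $a$, $a'$, and $N$, with the following property. Let $m(\cdot)$ be a positive Borel function such that $m(t)(1+|t|)^{2-N}$ is bounded and $b_{a'}(t,m(t))\le\gamma$ for all $t$. Then, for every $t_0$,
$$v_a(t_0)\le C\int\frac{m(t)\,b_{a'}(t,m(t))}{(1+|t-t_0|)^{2N}}\,dt .$$

*Proof:* Apply Lemma 3 with $h_t=h_{t,m(t)}$ and $z_t=z_{t,m(t)}$, formed on $[-a',a']$. Write (16) as $\mathcal KL\varphi=\varphi-\mathcal B\varphi$, where $\mathcal B\varphi$ is defined on the whole line by the integral in (16). By (8), $|\widehat{z_t}|\le(2a'\gamma)^{1/2}$. Hence
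$$|\widehat{\mathcal B\varphi}|\le(2a'\gamma)^{1/2}\,|\hat\rho|*|\hat\varphi| .$$

Consider the Banach space of functions with finite norm $\operatorname{ess\,sup}_t(1+|t-t_0|)^N|\hat\varphi(t)|$. Its elements satisfy the integrability condition of Lemma 3, since $\|h_t\|^2_{\mathcal H_{a'}}\le\gamma m(t)$. Because $1+|\xi-t_0|\le(1+|\xi-t|)(1+|t-t_0|)$, the norm of $\mathcal B$ on this space is at most
$$(2a'\gamma)^{1/2}\int(1+|t|)^N|\hat\rho(t)|\,dt .$$
Choose $\gamma$ so that this is at most $1/2$.

Let $\zeta$ be smooth, compactly supported, and equal to one on $[-a,a]$. Put
$$\varphi=\sum_{i\ge0}\mathcal B^i(\zeta e_{t_0}).$$
Then $|\hat\varphi(t)|\le C(1+|t-t_0|)^{-N}$, and $\mathcal KL\varphi=e_{t_0}$ on $[-a,a]$. The conclusion follows from (2), (17), and (8). □

To prove Theorem 2, fix $a<a'<S$, write $b=b_{a'}$, and put $A=2\sigma/\eta$. Take $\gamma$ from Lemma 4 with $N=A+2$. Then take $\gamma'$ from (10), and $c_2=c_{\gamma'}$ from Lemma 2, both for the interval $[-a',a']$.

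We first obtain a crude bound. If $b(t,m)>\gamma$, then
$$R_n\ge c_2\min\{(1+|t|)^{-2\sigma},m/n\}\qquad\text{for every }n.$$
For $n=\lceil C(1+|t|)^A\rceil$ with $C$ large, the hypothesis gives $R_n<c_2(1+|t|)^{-2\sigma}$. This forces $m<n$. Hence there is a function $m_1(t)=C(1+|t|)^A$ such that $b(t,m_1(t))\le\gamma$ for all $t$.

Lemma 2 with $T=m=1$ also shows that $nR_n\ge c>0$, since $b(t,1)\ge a'$. Now let $n$ and $T\ge1$ satisfy $R_n<c_2(3T)^{-2\sigma}$, and put $m_0=2nR_n/c_2$. Then $R_n<c_2\min\{(3T)^{-2\sigma},m_0/n\}$, so Lemma 2 gives
$$\int_{-3T}^{3T}b(t,m_0)\,dt<\gamma' .$$
By (10), $b(t,m_0)\le\gamma$ for $|t|\le2T$. Apply Lemma 4 with $m(t)=m_0$ for $|t|\le2T$ and $m(t)=m_1(t)$ otherwise. Integrating over $|t_0|\le T$, we obtain
$$\int_{-T}^Tv_a\le Cm_0\gamma'+CT\int_{|t|>2T}|t|^{A-2N}dt\le C(m_0+1)\le CnR_n .$$
This is (12). The lower bound for $R_n$ follows by taking $T=cR_n^{-1/(2\sigma)}$. The upper bound follows from Theorem 1 and $V_S(T)\le\pi^{-1}\int_{-T}^Tv_S$. □

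## IV. Nonlinear Wavelet Estimator

For $p<2$, the linear bound involves $\sigma'$ instead of $\sigma$. We now show that thresholding closes this gap when $\delta>0$, under the very condition that Theorem 2 makes necessary.

### A. Thresholding Estimator

Suppose that (A1) holds and that (V1) holds at some $a>S$. For almost every $t$, the equation $\mathcal Kh=e_t$ has a solution $h_t\in\mathcal H_a$ of least norm, and $\|h_t\|^2_{\mathcal H_a}=v_a(t)$. The map $t\mapsto h_t$ is measurable, since
$$h_{t,m}=m\mathcal K^*\mathcal K(1+m\mathcal K^*\mathcal K)^{-1}h_t\to h_t\qquad\text{as }m\to\infty .$$

Let $L$ be the operator of Lemma 3 for these $h_t$ and the pair $(S,a)$. Let $\Lambda_j$ be the set of $k$ for which the support of $\psi_{j,k}$ meets $[-S,S]$, so that $|\Lambda_j|\le C2^j$. Define
$$H_{j,k}=\operatorname{Re}L\psi_{j,k},\qquad H_j=(H_{j,k})_{k\in\Lambda_j}.$$
These functions take the place of the vaguelettes of [8] and [10]. By (5) and (16), $\boldsymbol E_fH_{j,k}(Y)=\beta_{j,k}$. Let $\nu_j$ be the largest diagonal entry of the Gram matrix of $H_j$ in $\mathcal H_S$, and let $W_j$ be its largest eigenvalue. Neither depends on $f$.

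Consider $n$ independent copies of a real variable whose variance is at most $\nu$, and an integer $Q\ge1$ with $2Q+1\le n$. Form $2Q+1$ disjoint groups of size $\lfloor n/(2Q+1)\rfloor$, and let $\tilde\theta$ be the median of the group means. The *thresholded median of order $Q$* is
$$\theta^\star=\operatorname{sgn}(\tilde\theta)\,(|\tilde\theta|-\lambda)_+,\qquad\lambda=10\sqrt{Q\nu/n}.$$
The median of means goes back to [25]. Medians are combined with wavelet thresholding in [1], and medians of means are used for a different deconvolution problem in [21].

Let $M_\infty$ be a known upper bound for $\|f\|_\infty$ on $D$. By (3), a multiple of $M$ will do. Let $\beta_j^{[0]}$ be the sample mean of $H_j(Y_i)$. For $l\ge1$, let $\beta_{j,k}^{[l]}$ be the thresholded median of order $rl$ of the variables $H_{j,k}(Y_i)$, with $\nu=M_\infty\nu_j$. For large $n$, define
$$f^\star_{TW}=\sum_{j=-1}^{j_1}\sum_{k\in\Lambda_j}\beta_{j,k}^{[(j-j_0)_+]}\psi_{j,k},\qquad 2^{j_0}\asymp n^{1/(2\sigma+2s+1)},\quad j_1=\lfloor\log_2n\rfloor .$$
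The idea of letting the threshold grow like $\sqrt{j-j_0}$ is due to Delyon and Juditsky [7].

### B. Necessary and Sufficient Condition

*Theorem 3:* Let $\mu$ be any error law and let $s\ge0$.

a) Suppose that (A1) holds, that $\delta>0$, and that (V1) holds at some $a>S$. Then
$$\sup_{f\in D_{\sigma pq}(M,S)}\boldsymbol E_f\|f^\star_{TW}-f\|_2^2=O(n^{-2\alpha}).$$

b) Suppose that (A2) holds and $R_n=O(n^{-2\alpha})$. Then (V1) holds at every $a<S$.

Thus, for fixed $(\sigma,p,q)$ with $\delta>0$, the rate $n^{-2\alpha}$ is attainable for all $M$ and $S$ if and only if (V1) holds at every $a$. Since (V1) does not involve $(\sigma,p,q)$, the rate for one such triple implies the rate for all of them. Note that $\delta>0$ is automatic when $p\ge2$.

The theorem also assigns a degree of ill-posedness to every error law. Let $s^*(a)\in[0,\infty]$ be the infimum of those $s$ for which (V1) holds at $a$. This function is nondecreasing, so it has at most countably many discontinuities.

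*Corollary 1:* Suppose that (A2) holds. If $s^*$ is finite and continuous at $S$, and $\delta>0$ for $s=s^*(S)$, then
$$\limsup_{n\to\infty}\frac{\log R_n}{\log n}=-\frac{2\sigma}{2\sigma+2s^*(S)+1}.$$
If $s^*(a)=\infty$ for some $a<S$, then no polynomial rate is attainable.

### C. Proofs of Theorem 3 and Corollary 1

*Lemma 5:* Under (A1) and (V1) at $a$, the functions $H_{j,k}$ are well defined, and
$$\nu_j\le C2^{2sj},\qquad W_j\le C2^{(2s+1)j}.$$
If (V2) also holds at $a$, then $W_j\le C2^{(2s+1)j}(j+2)^{-\kappa}$.

*Proof:* We have $|\widehat{\psi_{j,k}}(t)|^2\le C2^{-j}(1+2^{-j}|t|)^{-2r}$. Condition (V1) gives $\int_{-T}^Tv_a^{1/2}\le CT^{s+1}$. Since $r>s+1$, Lemma 3 applies. Summing (17) over dyadic shells, we get
$$\nu_j\le C2^{-j}\sum_{i\ge0}2^{-2ri}\,2^{(2s+1)(j+i)}\le C2^{2sj}.$$
The first bound on $W_j$ follows by taking the trace.

Under (V2),
$$v_a(t)\le C2^{(2s+1)j}(j+2)^{-\kappa}(1+2^{-j}|t|)^{2r}.$$
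Let $\varphi=\sum_ko_k\psi_{j,k}$ with $o$ a real unit vector. The supports have bounded overlap, so $\|\varphi^{(r)}\|_2\le C2^{jr}$. Hence $\int|\hat\varphi(t)|^2(1+2^{-j}|t|)^{2r}dt\le C$, and (17) gives the last claim. □

*Lemma 6:* If the variables have mean $\theta$, their thresholded median of order $Q$ satisfies
$$\boldsymbol E(\theta^\star-\theta)^2\le C\left\{\min(\theta^2,Q\nu/n)+4^{-Q}\nu/n\right\}$$
with an absolute constant $C$.

*Proof:* Each group mean has variance at most $6Q\nu/n\le\lambda^2/16$. If $|\tilde\theta-\theta|>x$, then at least $Q+1$ group means deviate from $\theta$ by more than $x$. By Chebyshev's inequality and independence,
$$\boldsymbol P(|\tilde\theta-\theta|>x)\le2^{2Q+1}\Big(\frac\lambda{4x}\Big)^{2Q+2}\le\Big(\frac\lambda{2x}\Big)^{2Q+2}.$$
Integration gives $\boldsymbol E(|\tilde\theta-\theta|-\lambda)_+^2\le4^{-Q-1}\lambda^2/Q$. It remains to note that
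$$|\theta^\star-\theta|\le\min(|\theta|,2\lambda)+(|\tilde\theta-\theta|-\lambda)_+ .$$
This is immediate when $|\tilde\theta-\theta|\le\lambda$, and it extends to all $\tilde\theta$ because soft thresholding is 1-Lipschitz. □

We turn to part a). When $p>2$, inequality (3) gives $\|\beta_j\|_2\le C2^{-j\sigma}$. In that case we read $p=2$, $\sigma'=\sigma$, and $\delta=2\sigma$ in the calculations below and in Section V-C.

Put $M_j=2^{j\sigma'}\|\beta_j\|_p\le C$ and $\mathcal R_j(l)=\boldsymbol E_f\|\beta_j^{[l]}-\beta_j\|_2^2$. By (5) and Lemma 5,
$$\mathcal R_j(0)\le C2^{(2s+1)j}/n . \tag{18}$$
For $1\le l\le j+2$, Lemma 6 and the inequality $\min(x^2,y^2)\le|x|^p|y|^{2-p}$ give
$$\mathcal R_j(l)\le C\min\left\{\frac{l\,2^{(2s+1)j}}n,\ \Big(\frac ln\Big)^{1-p/2}2^{-j\delta}M_j^p,\ 2^{-2j\sigma'}\right\}+C\,\frac{2^{(2s+1)j-2rl}}n. \tag{19}$$
Here we used $\delta=p\sigma'-(2-p)s$. By the choice of $j_0$,
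$$2^{(2s+1)j_0}/n\asymp n^{-(1-p/2)}2^{-j_0\delta}\asymp n^{-2\alpha}.$$
So the levels $j\le j_0$ contribute $O(n^{-2\alpha})$. For the higher levels,
$$\mathcal R_{j_0+l}(l)\le Cn^{-2\alpha}\left(l^{1-p/2}2^{-l\delta}+2^{-l}\right), \tag{20}$$
which is summable in $l$.

By (3), the omitted levels $j>j_1$ contribute $O(n^{-2\bar\sigma})$. This is $O(n^{-1})$ when $p\le2$, and $O(n^{-2\sigma})$ when $p>2$. Both are $O(n^{-2\alpha})$, and part a) is proved.

For part b), given $T\ge1$, take $n=\lceil CT^{2\sigma+2s+1}\rceil$ with $C$ so large that (12) applies. Then
$$\int_{-T}^Tv_a\le Cn^{1-2\alpha}\le CT^{2s+1}.\qquad\square$$

For Corollary 1, apply part a) with $s$ slightly larger than $s^*(S)$, using a smoother wavelet if needed. This bounds the upper limit from above. If the upper limit were strictly smaller, we would have $R_n=O(n^{-2\alpha})$ for some $s\in(-1/2,s^*(S))$. The proof of part b) is valid for such $s$, and it gives the bound in (V1) at every $a<S$. This contradicts (7) if $s<0$, and the continuity of $s^*$ if $s\ge0$. The last assertion follows directly from part b). □

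## V. Adaptation Results

The estimator $f^\star_{TW}$ depends on $\sigma$ through $j_0$. In this section we remove that dependence. The minimax rate is governed by the averages of $v_a$, and we shall see that the cost of adaptation is governed by its peaks.

### A. Adaptive Estimator

Split the sample into two halves. From the first, compute $\beta_j^{[l]}$ for $-1\le j\le j_1$ and $0\le l\le j+2$. Apply the Gram–Schmidt procedure to the vectors
$$\beta_j^{[l]}-\beta_j^{[j+2]},\qquad l=0,1,\ldots,j+1,$$
in this order, skipping dependent ones. Call the resulting orthonormal vectors $o_1,o_2,\ldots$.

From the second half, let $\theta_i^\star$ be the thresholded median of order $r(j+2)$ of the variables $\langle o_i,H_j(Y)-\beta_j^{[j+2]}\rangle$, with $\nu=M_\infty W_j$. Define
$$\beta_j^\star=\beta_j^{[j+2]}+\sum_i\theta_i^\star o_i,\qquad f^\star_{ATW}=\sum_{j=-1}^{j_1}\sum_{k\in\Lambda_j}\beta^\star_{j,k}\psi_{j,k}.$$
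This is a thresholded form of linear aggregation by sample splitting [24]. The estimator uses $\mu$, $S$, $a$, $M_\infty$, and the wavelet. It does not otherwise depend on $\sigma$, $p$, $q$, $M$, $s$, or $\kappa$.

*Theorem 4:* Suppose that (A1) holds and that (V1) holds at some $a>S$. Let $D_{\sigma pq}(M,S)$ be any class whose members are bounded by $M_\infty$, and let $R_n^\star$ be the maximal risk of $f^\star_{ATW}$ over it.

a) With no further condition,
$$R_n^\star\le C\begin{cases}(\log n/n)^{2\alpha},&\delta>0,\\ (\log n/n)^{2\alpha}(\log n)^{(1-p/q)_+},&\delta=0,\\ (\log n/n)^{\sigma'/(\sigma'+s)},&\delta<0.\end{cases}$$

b) If $p\ge2$ and (V2) holds at $a$ with $0\le\kappa\le1$, then $R_n^\star\le C\{(\log n)^{1-\kappa}/n\}^{2\alpha}$.

c) If $p<2$, $\delta>0$, and (V2) holds at $a$ with $\kappa>\sigma p/\delta$, then $R_n^\star\le Cn^{-2\alpha}$.

### B. Lower Bound for Adaptation

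*Theorem 5:* Let $s\ge0$ and $0\le\kappa\le1$. Suppose that a sequence of estimators has maximal risk $O(\{(\log n)^{1-\kappa}/n\}^{2\alpha})$ over $D$. Suppose also that its risk at some interior density $f_0$ is $O(n^{-2\alpha-\eta})$, with $\eta>0$. Then (V2) holds at every $a<S$.

The second hypothesis is met whenever the estimator also attains the corresponding rate on a smoother class containing $f_0$. So under (V1), and for $p\ge2$, condition (V2) is necessary and sufficient for the adaptive rate of Theorem 4 b), in the same sense as in Theorem 3. The value $\kappa=1$ corresponds to adaptation without loss. For $p<2$, there remains a gap between the necessary value $\kappa=1$ and the sufficient values $\kappa>\sigma p/\delta$.

### C. Proof of Theorem 4

Let $\mathcal R_j(l)$ now refer to the first half of the sample. The bounds (18)–(20) remain valid.

*Lemma 7:* For $-1\le j\le j_1$,
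$$\boldsymbol E_f\|\beta_j^\star-\beta_j\|_2^2\le C\min\left[\mathcal R_j(j+2),\ \min_{0\le l\le j+1}\Big\{\mathcal R_j(l)+\frac{(l+1)(j+2)W_j}n\Big\}\right]+\frac{C2^{-j}}n .$$

*Proof:* Condition on the first half. Put $d=\beta_j-\beta_j^{[j+2]}$ and $\theta_i=\langle o_i,d\rangle$. The loss equals
$$\Big(\|d\|_2^2-\sum_i\theta_i^2\Big)+\sum_i(\theta_i^\star-\theta_i)^2 .$$
By (5), the variables defining $\theta_i^\star$ have mean $\theta_i$ and variance at most $M_\infty W_j$, so Lemma 6 applies. Its remainder terms add up to at most
$$C(j+2)4^{-r(j+2)}W_j/n\le C2^{-j}/n .$$
Bounding each minimum in Lemma 6 by $\theta_i^2$ leaves $C\|d\|_2^2$, which gives the first alternative.

Next, let $F_l$ be the span of the first $l+1$ differences. It is spanned by an initial segment of the $o_i$, of length at most $l+1$. Bound the minimum by $C(j+2)W_j/n$ for these indices, and by $\theta_i^2$ for the others. Apart from the remainder, the conditional risk is then at most
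$$C\operatorname{dist}(d,F_l)^2+C(l+1)(j+2)W_j/n .$$
Finally, $\operatorname{dist}(d,F_l)\le\|\beta_j-\beta_j^{[l]}\|_2$. Take expectations. □

The terms $2^{-j}/n$ and the levels above $j_1$ are within each of the claimed bounds. Put $x_n=\log n/n$. By (19),
$$\mathcal R_j(j+2)\le C\min\left\{x_n2^{(2s+1)j},\ x_n^{1-p/2}2^{-j\delta}M_j^p,\ 2^{-2j\sigma'}\right\}+C2^{-j}/n . \tag{21}$$

a) If $\delta>0$, use the first term of the minimum up to $2^j\asymp x_n^{-1/(2\sigma+2s+1)}$ and the second term afterwards. If $\delta<0$, use the second term up to $2^j\asymp x_n^{-1/(2\sigma'+2s)}$ and the third afterwards. In both cases the sums are geometric and have the stated order. If $\delta=0$, then $1-p/2=2\alpha$. Use the second term throughout, together with Hölder's inequality $\sum_{j\le j_1}M_j^p\le Cj_1^{(1-p/q)_+}$.

b) Choose $2^J\asymp\{n/(\log n)^{1-\kappa}\}^{1/(2\sigma+2s+1)}$. For $j\le J$, take $l=0$ in Lemma 7. By Lemma 5 and (18), these levels contribute at most $C2^{(2s+1)J}(\log n)^{1-\kappa}/n$. By (21), the others contribute at most $C2^{-2J\sigma}$. Both quantities have the required order.

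c) Here $\kappa>1$, so with $l=0$ the levels $j\le j_0$ contribute $O(n^{-2\alpha})$. Choose $l_0$ with $2^{\delta l_0}\asymp(\log n)^{1-p/2}$. By (21), the levels $j>j_0+l_0$ contribute at most
$$Cx_n^{1-p/2}2^{-(j_0+l_0)\delta}\le Cn^{-2\alpha}.$$
At the level $j=j_0+l$ with $1\le l\le l_0$, use the index $l$ in Lemma 7. By (20), the risks $\mathcal R_j(l)$ add up to $O(n^{-2\alpha})$. The remaining terms add up to at most
$$Cn^{-2\alpha}\,l_0\,(\log n)^{1-\kappa}\,2^{(2s+1)l_0}\le Cn^{-2\alpha}\,l_0\,(\log n)^{\sigma p/\delta-\kappa},$$
because $1+(1-p/2)(2s+1)/\delta=\sigma p/\delta$. Since $l_0=O(\log\log n)$, this is $o(n^{-2\alpha})$. □

### D. Proof of Theorem 5

We combine Lemmas 1 and 4 with the two-point argument of [3] and [17]. Fix $a<a'<a''<S$, and take $\gamma$ from Lemma 4 with $N=2s+3$.

Suppose that $|t|$ is large and $b_{a'}(t,m)>\gamma$. Let $u_t$ be given by Lemma 1 for the pair $(a',a'')$. Then $\|u_t\|_2^2\ge\gamma/(8S)$. By (4) and (13), $\|u_t\|_{\sigma pq}\le C|t|^\sigma$. For small $c$, the density $f_1=f_0+c|t|^{-\sigma}u_t$ therefore belongs to $D$, and by (11),
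$$d:=\|f_1-f_0\|_2\ge c|t|^{-\sigma},\qquad \chi^2:=\chi^2(f_0*\mu,f_1*\mu)\le C|t|^{-2\sigma}/m .$$

Take
$$n=\left\lceil C_1|t|^{2\sigma+2s+1}(\log|t|)^{1-\kappa}\right\rceil .$$
For $|t|\ge C_1$ we have $\log n\le C\log|t|$, with $C$ independent of $C_1$. So we can fix $C_1$ such that, for all large $|t|$, the risk is at most $d^2/8$ at $f_1$ and at most $n^{-\eta}d^2/16$ at $f_0$.

The event $\{\|f^\star-f_0\|_2\ge d/2\}$ then has probability at least $1/2$ under $f_1$ and at most $n^{-\eta}/4$ under $f_0$. The Cauchy–Schwarz inequality gives
$$\tfrac14\le\tfrac14n^{-\eta}(1+\chi^2)^n .$$
Hence $n\chi^2\ge\eta\log n$, which implies $m\le C|t|^{2s+1}(\log|t|)^{-\kappa}$.

It follows that $b_{a'}(t,m(t))\le\gamma$ for all large $|t|$, where
$$m(t)=C(2+|t|)^{2s+1}\{\log(2+|t|)\}^{-\kappa}.$$
After enlarging $C$, this holds for all $t$, since $b_{a'}(\cdot,m)\to0$ locally uniformly. Finally, $m(t)\le Cm(t_0)(1+|t-t_0|)^{2s+2}$, so Lemma 4 yields $v_a(t_0)\le Cm(t_0)$. □

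## VI. Particular Error Distributions

Any solution $h$ in (2) bounds $v_a$ from above, and any $u$ in (6) bounds it from below. We use both directions in this section.

### A. Zeros and Atoms

*Theorem 6:* Under (V3), $v_a(t)\le C_a(1+|t|)^{2s}$ for every $a>0$. Consequently, under (A1), the estimator $f^\star_{ATW}$ has maximal risk $O(n^{-2\alpha})$ over every class in Theorem 4 with $\delta>0$.

Outside the thick set, $\Phi_\varepsilon$ is unrestricted. It may have zeros of any order, or vanish on intervals.

*Theorem 7:* Let $s\ge0$ be an integer, and suppose that the distributional derivative $\mu^{(s)}$ is a finite signed measure.

a) If $\mu^{(s)}$ has an atom, then (V3) holds.

b) Suppose that $\mu^{(s)}$ has no atom, and that either $s=0$ or $\mu$ has compact support. Then (V1) fails at every $a$.

In particular, under (A2), $R_n=O(n^{-2\sigma/(2\sigma+1)})$ if and only if $\mu$ has an atom.

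Likewise, let the error have a compactly supported density of bounded variation. Under (A2), and if $\delta>0$ for $s=1$, the rate $n^{-2\sigma/(2\sigma+3)}$ is attainable exactly when that density has a jump.

### B. Proof of Theorem 6

We use the Logvinenko–Sereda theorem [16], [19]. It states that if $E$ is thick and $a'>0$, there is a constant $C$ such that
$$\int|\hat g|^2\le C\int_E|\hat g|^2\qquad\text{for all }g\in L^2_{a'}.$$
Let $u\in L_a^2$, let $\rho$ be a mollifier for $(a,a+1)$, and put $g=\rho_t*u$. Then $\hat g(t)=\hat u(t)$, so
$$|\hat u(t)|^2\le C\|g\|_2^2\le C\int_E|\hat\rho(\xi-t)|^2|\hat u(\xi)|^2d\xi\le C(1+|t|)^{2s}\int|\hat u|^2|\Phi_\varepsilon|^2 .$$
The last step uses $|\hat\rho(\xi-t)|(1+|\xi|)^s\le C(1+|t|)^s$. Since $w_a\le1$, the last integral is at most $2\pi\mathcal I_a(u)$. Now (6) gives the bound on $v_a$. Hence (V1) holds, and (V2) holds for every $\kappa$, so Theorem 4 applies. □

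### C. Proof of Theorem 7

a) Let $\mu^{(s)}$ have mass $\lambda\ne0$ at $x_0$, and let $F$ be its Fourier transform. The mean of $F(t)e^{itx_0}$ over any interval of length $2\ell$ differs from $\lambda$ by at most
$$\int_{x\ne x_0}\left|\frac{\sin\ell(x-x_0)}{\ell(x-x_0)}\right|\,|\mu^{(s)}|(dx).$$
This tends to zero as $\ell\to\infty$. So, for large $\ell$, the mean of $|F|$ over every such interval is at least $|\lambda|/2$. Since $F$ is bounded, the set $\{|F|\ge|\lambda|/4\}$ is thick. Finally, $|F(t)|=|t|^s|\Phi_\varepsilon(t)|$.

b) Let $\zeta$ be smooth, nonzero, and supported in $[-a/2,a/2]$, with $0\le\zeta\le1$. By Leibniz' rule, $\lambda_y=\{\zeta(y-\cdot)\mu\}^{(s)}$ is a finite signed measure without atoms. Moreover,
$$t^{2s}\,\mathcal I_a(\zeta e_t)=\int\frac{|\widehat{\lambda_y}(t)|^2}{w_a(y)}\,dy .$$

We claim that $\int\|\lambda_y\|^2/w_a(y)\,dy<\infty$, where $\|\cdot\|$ is the total variation. For $s=0$ this follows from $\|\lambda_y\|\le w_a(y)$ and $\int w_a=2a$. If $\mu$ has compact support, then $\|\lambda_y\|$ is bounded and vanishes unless $y$ is within $a/2$ of that support. On this set $w_a$ is bounded below, which proves the claim.

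Wiener's theorem states that $T^{-1}\int_{-T}^T|\hat\lambda|^2\to0$ for every finite signed measure $\lambda$ without atoms. By dominated convergence,
$$\int_T^{2T}\mathcal I_a(\zeta e_t)\,dt=o(T^{1-2s}).$$
By (6), $v_a(t)\ge(\int\zeta)^2/\mathcal I_a(\zeta e_t)$. The Cauchy–Schwarz inequality now gives $T^{-2s-1}\int_T^{2T}v_a\to\infty$.

The last assertion follows from Theorems 3 and 6, since $\delta>0$ always holds for $s=0$. □

### D. Two Examples

*Example 1 (adaptation can cost a full logarithm):* Let $\zeta$ be smooth and supported in $(-1,1)$, with $0\le\zeta\le1$ and $\zeta=1$ on $[-1/2,1/2]$. Put
$$\zeta_k(t)=\zeta(x)(ix+2^{-k}-1),\qquad x=2^{-k}(t-4^k),$$
and
$$\Phi_\varepsilon(t)=\frac{e^{-|t|}}2+\frac{1+\sum_{k\ge k_0}\{\zeta_k(t)+\overline{\zeta_k(-t)}\}}{2(1+t^2)} .$$
The function $\zeta_k(t)/(1+t^2)$ and its second derivative have $L^1$-norms $O(8^{-k})$. Its inverse transform is therefore bounded by $C8^{-k}/(1+y^2)$. For large $k_0$, the Cauchy component dominates these perturbations. So $\Phi_\varepsilon$ is the characteristic function of a density bounded below by $c/(1+y^2)$.

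The real part of $1+\zeta_k$ is positive, and for $|t-4^k|\le2^k$ we have
$$|\Phi_\varepsilon(t)|^2\ge c\,4^{-5k}(1+|t-4^k|^2).$$
Outside these intervals and their reflections, $|\Phi_\varepsilon(t)|\ge1/\{2(1+t^2)\}$. By (7), condition (V1) holds with $s=2$ at every $a$.

On the other hand, almost everywhere,
$$|\Phi_\varepsilon(t)|+|\Phi_\varepsilon'(t)|\le C2^{-5k}(1+|t-4^k|)^5 .$$
For $|t-4^k|\le2^{k-1}$ this follows from $1+\zeta_k(t)=2^{-k}\{1+i(t-4^k)\}$. Elsewhere it holds because the left side is bounded. Let $u=\zeta(\cdot/a)\,e_{4^k}$. By Plancherel's identity,
$$\mathcal I_a(u)\le C\int(1+y^2)|u*\mu(y)|^2dy\le C4^{-5k}.$$
Thus $v_a(4^k)\ge c(4^k)^5$, and (V2) fails for every $\kappa>0$.

For this error, the rate $n^{-2\alpha}$ is attainable on each class with $\delta>0$. Yet by Theorem 5, no adaptive estimator can lower the power of the logarithm in $(\log n/n)^{2\alpha}$.

*Example 2 (the length of the support matters):* Fix $s>0$. Let $\boldsymbol P(J=j)$ be proportional to $2^{-sj}$ for $j\ge1$. Given $J=j$, let
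$$\varepsilon=Z+2^{-j}U,$$
where $Z$ is uniform on $\{1,\ldots,2^{j^2}\}$ and $U$ is an independent standard normal variable. For integers $k$,
$$\Phi_\varepsilon(2\pi k)=\boldsymbol E\exp(-2\pi^2k^24^{-J})\ge c(1+|k|)^{-s}.$$

Let $a<1/2$, and let $\zeta$ be smooth, supported in $(-1/2,1/2)$, and equal to one on $[-a,a]$. Expanding $\zeta e_t$ in a Fourier series shows that
$$h=\sum_k\frac{\hat\zeta(2\pi k-t)}{\Phi_\varepsilon(2\pi k)}\,e_{2\pi k}$$
solves the equation in (2). Hence $v_a(t)\le C(1+|t|)^{2s}$. The rate $n^{-2\alpha}$ is therefore attained adaptively whenever $S<1/2$ and $\delta>0$.

Now let $S>1/2$ and assume (A2). Take a mollifier $\rho$ for $(1/2,a)$, where $1/2<a<\min(S,1)$, and put
$$u=\operatorname{Re}\{\rho_t(\cdot+1/2)-\rho_t(\cdot-1/2)\}.$$
For large $t$, we have $\int u=0$, $\|u\|_2\ge c$, and $\|u\|_{\sigma pq}\le Ct^\sigma$.

Let $\mu_j$ be the law of $\varepsilon$ given $J=j$. The sum over $Z$ telescopes, so $\|u*\mu_j\|_1\le2^{1-j^2}$. Integration by parts against the normal density gives $\|u*\mu_j\|_1\le C_N(2^j/t)^N$ for every $N$. Use the first bound when $2^j>\sqrt t$ and the second otherwise. It follows that $\|u*\mu\|_1=O(t^{-N})$ for every $N$.

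Take $t=n^\eta$ with any $\eta>0$. The laws of the sample under an interior density $f_0$ and under $f_0+ct^{-\sigma}u$ then have total variation distance tending to zero. Hence $R_n\ge c_\eta n^{-2\sigma\eta}$ for large $n$, and no polynomial rate is attainable. A criterion for the rate on $D_{\sigma pq}(M,S)$ that covers all error laws must therefore depend on $S$.
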